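# Redundant Rules in Large Grid Puzzles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latin squares, Latin hypercubes, Sudoku and many Sudoku variants impose `all_different` constraints on families of $k$-dimensional axis-parallel subgrids of a grid of side $n$. We determine exactly for which of these puzzles, when $n$ is large, linear counting arguments find every redundant set of constraints. They are the puzzles whose families have a certain circular arrangement, and their redundant sets are the forests of an explicit graph. In every other puzzle, more constraints can be removed than counting allows. For $k\le 2$, in any dimension, this is also a complexity dichotomy: deciding redundancy takes polynomial time for the circular puzzles and is coNP-complete for all others.

## 1 Introduction

When some rules of a Sudoku-like puzzle follow from the others, is there always a simple reason? For the $9\times9$ puzzle there is. Demoen and Garcia de la Banda (2012) showed that up to six of its 27 `all_different` constraints can be removed, and that one argument explains every removable set: the three rows and three boxes of a band cover the same cells, so any five of these constraints entail the sixth, and likewise for stacks. They proposed this as the beginning of a general framework for inferring such constraints.

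We determine how far such reasoning reaches. Our setting is the class of *grid puzzles*, in which the cells form a $d$-dimensional grid of side $n$, and each $k$-dimensional subgrid in certain chosen directions must contain all $n^k$ symbols. The directions are fixed and $n$ grows. Latin hypercubes have $k=1$. Sudoku on an $n^2\times n^2$ board has $d=4$ and $k=2$.

The answer depends on whether the puzzle is *circular*, a finite condition on its directions.

- If the puzzle is circular and $n$ is large, the argument above finds every redundant set, and all maximal redundant sets have the same, explicit size.
- If the puzzle is not circular and $n$ is large, some redundant set cannot be explained by any linear combination of the remaining constraints.
- If the puzzle is not circular and $k\le2$, deciding redundancy is coNP-complete. Unless NP = coNP, no sound and complete inference system for it has short, efficiently checkable proofs.

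The boundary runs between familiar puzzles. Redundancy is easy for Latin cubes and hard for Latin hypercubes of dimension four. Of the three further families of constraints in symmetric Sudoku, any one can be added to Sudoku and the problem stays easy, but adding any two makes it hard.

One step uses a theorem of Keevash that requires very large $n$, so we obtain nothing new about the $9\times9$ board. For $k\ge3$, the classification by counting is complete, but the complexity remains open for one explicitly described kind of puzzle.

Section 2 fixes the terminology, and Section 3 represents violations of the constraints as vectors and flows. Section 4 constructs grids with prescribed violations and settles the circular case. Section 5 treats all other puzzles and states the classification. Section 6 finds the order of magnitude of the largest redundant set. Related work is discussed in Section 7.

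## 2 Terminology

A *grid puzzle* consists of integers $d>k\ge1$ and distinct sets $F_1,\dots,F_m\subseteq\{1,\dots,d\}$ of size $d-k$, where $m\ge2$. The elements of $J=\{1,\dots,m\}$ are its *families*. Unless stated otherwise, constants and the meaning of "large $n$" depend only on the puzzle.

An *assignment* to a set of coordinates gives each of them a value in $\{0,\dots,n-1\}$. A *cell* is an assignment to all $d$ coordinates. A *unit* of family $j$, or $j$-unit, is the set of $n^k$ cells extending an assignment to $F_j$. We identify a unit with that assignment and with its `all_different` constraint. A *grid* puts one of $n^k$ symbols in every cell.

In Sudoku, let coordinates $1,2,3,4$ be the band, the row within the band, the stack, and the column within the stack. Rows, boxes and columns then correspond to $\{1,2\}$, $\{1,3\}$ and $\{3,4\}$.

For a set $U$ of units, the model $\mathit{Missing}(U)$ imposes all units outside $U$. A unit is *entailed* if it holds in every grid satisfying the model. The set $U$ is *redundant* if all its members are entailed.

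For $j\ne j'$, a $(j,j')$-*chute* is the set of cells extending an assignment to $F_j\cap F_{j'}$. It is partitioned into $j$-units, and into equally many $j'$-units. Their number lies between $n$ and $n^k$. We consider two kinds of inference.

- The *chute rule* restores a missing unit if it is the only missing $j$-unit or $j'$-unit of a $(j,j')$-chute. This is the rule of Demoen and Garcia de la Banda.
- A unit is *obtained by counting* if its indicator function is a rational linear combination of the indicators of units outside $U$. The coefficients must sum to 1, so every symbol occurs in the unit exactly once.

Anything derived by repeated use of the chute rule is obtained by counting.

Let $r(n)$ be the dimension of the span of the indicators of all units, and put $\nu(n)=mn^{d-k}-r(n)$. Thus $\nu(n)$ is the largest number of constraints that counting can remove. It is known (Hoşten and Sullivant 2002) that
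$$r(n)=\sum_{\rho}(n-1)^{|\rho|},$$
where $\rho$ ranges over the sets contained in some $F_j$. For Sudoku, $r(3)=21$.

For a coordinate $i$, let $S_i=\{j:i\in F_j\}$. For a set $\rho$ of coordinates, let $S_\rho=\{j:\rho\subseteq F_j\}$. The puzzle is **circular** if its families can be placed on a circle so that every $S_\rho$ is an interval. The empty set and the whole circle count as intervals.

## 3 A Representation of Violations by Flows

A *vector* $f$ gives a rational number to each unit. For $T\subseteq F_j$, the *marginal* of family $j$ on $T$ sends each assignment to $T$ to the sum of $f$ over the $j$-units extending it. We call $f$ *balanced* if any two families $j,j'$ have the same marginal on $F_j\cap F_{j'}$.

A *table* consists of one balanced integer vector $f_x$ for each symbol $x$, such that
$$f_x(u)\ge-1\ \text{ for all }x,u,\qquad\text{and}\qquad\sum_x f_x=0 .$$
Every grid has a table, in which $f_x(u)$ is the number of occurrences of $x$ in $u$, minus one. The grid satisfies $\mathit{Missing}(U)$ exactly when its table is supported on $U$. In particular, *a set that supports no nonzero table is redundant*.

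**Lemma 3.1.** *The balanced vectors form a space of dimension $r(n)$. A unit $u\in U$ is obtained by counting if and only if every balanced vector supported on $U$ vanishes at $u$.*

*Proof.* By linear duality, it suffices to show that the balanced vectors are exactly the vectors of unit sums of functions on the cells. Such vectors are clearly balanced.

Conversely, let $f$ be balanced. For nonempty $I\subseteq J$, take the common marginal on $\bigcap_{j\in I}F_j$. Turn it into a function $g_I$ on the cells by placing it where all other coordinates are 0. Consider $\sum_I(-1)^{|I|+1}g_I$. In its sums over the $j$-units, the terms $I$ and $I\cup\{j\}$ cancel whenever $j\notin I$. The remaining term $I=\{j\}$ gives $f$. ∎

Suppose now that the puzzle is circular. Between neighbouring families $j,j'$ there is a *gap*, whose *label* is $F_j\cap F_{j'}$. The *network* has a vertex for each gap and each assignment to its label. Each unit is a directed edge, from its restriction at the preceding gap to its restriction at the following gap. A *circulation* is a vector with net inflow zero at every vertex. Paths, cycles and forests ignore directions.

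For Sudoku, the vertices are the bands, the stacks and one more vertex. Rows run from that vertex to bands, boxes run from bands to stacks, and columns run back.

**Lemma 3.2.** *In a circular puzzle, the balanced vectors are exactly the circulations.*

*Proof.* A vector is a circulation exactly when neighbouring families have the same marginal on the label between them. Any two families $j,j'$ lie in the interval $S_\rho$ for $\rho=F_j\cap F_{j'}$, and equality of the marginals on $\rho$ passes along this interval. ∎

Only the interval property was used. We may therefore apply the construction and the lemma to any circular sequence of coordinate sets with that property, even if the sets repeat or differ in size.

## 4 A Constructive Lemma

To show that a constraint is needed, we must turn a table into a grid. We use the following form of the partite decomposition theorem of Keevash (2018, Theorem 7.6).

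**Theorem 4.1 (Keevash).** *Let $H$ be a hypergraph on $q$ coordinates whose edges have size $d<q$. There is $\gamma\in(0,\frac12)$ such that the following holds for large $n$. Let $\Phi$ be a nonempty set of assignments to subsets of the coordinates, closed under restriction. Suppose that*

1. *every member of $\Phi$ extends within $\Phi$ to any one further coordinate in at least $(1-\gamma)n$ ways;*
2. *for any edges $e,e'$, every assignment to $e\cap e'$ has equally many extensions in $\Phi$ to $e$ and to $e'$.*

*Then $\Phi$ contains a set of full assignments such that each member of $\Phi$ whose domain is an edge is a restriction of exactly one of them.*

The cited theorem assumes divisibility, regularity and extendability. Divisibility is condition 2. The other two follow from condition 1 when $\gamma$ is small. Weighting each full member by $n^{d-q}$ gives every member on an edge a total weight between $1-q\gamma$ and 1. Also, a partite complex of bounded size can be embedded one vertex at a time, with at least $n/2$ choices at each step.

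Call a table *$\varepsilon$-thin* if, in every $(j,j')$-chute, the average of $\sum_x|f_x(u)|$ over the $j$-units $u$ is at most $\varepsilon$.

**Lemma 4.2.** *For every grid puzzle there is $\varepsilon>0$ such that, for large $n$, every $\varepsilon$-thin table is the table of a grid.*

*Proof.* Write the symbols as assignments to a set $X$ of $k$ new coordinates. Let $H$ have the edges $\{1,\dots,d\}$ and $F_j\cup X$ for $j\in J$. Take $\gamma$ from Theorem 4.1 and put
$$\theta=\frac{\gamma}{2(m+1)},\qquad\eta=\frac{\theta}{m2^{d+3}},\qquad\varepsilon=\eta^{d+2}.$$

Call an assignment to an edge $e$ an *$e$-demand*. A demand is either a cell, which gets multiplicity $\mu=1$, or a pair $(u,x)$, which gets multiplicity $\mu=1+f_x(u)$. We need a collection of full assignments covering each demand $\mu$ times.

Fix distinct edges $e,e'$ and an assignment $\beta$ to $e\cap e'$. By the definition of a table, the $e$-demands and the $e'$-demands extending $\beta$ have the same total multiplicity. Moreover,
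$$\text{the average of }|\mu-1|\text{ over the }e\text{-demands extending }\beta\text{ is at most }\varepsilon.\tag{1}$$
This is trivial if $e$ is the cell edge, and follows directly from thinness if neither edge is. If $e'$ is the cell edge, use $\sum_x|f_x(u)|\le\varepsilon n^k$, which holds because a chute has at most $n^k$ units of each of its two families.

*Step 1: locating the irregular demands.* Call an assignment to $T\subseteq e$ *$e$-heavy* if the average of $|\mu-1|$ over the $e$-demands extending it exceeds $\eta^{d+1-|T|}$. An $e$-demand is *dirty* if it has an $e$-heavy restriction, possibly itself, and is *clean* otherwise. Clean demands have $\mu=1$. By (1), no assignment to a subset of $e\cap e'$ is $e$-heavy.

For each $T\subseteq e$, Markov's inequality and (1) show that at most an $\eta$ fraction of the $e$-demands extending $\beta$ have an $e$-heavy restriction to $T$. So at most a $2^d\eta$ fraction of them are dirty. These dirty demands have total multiplicity at most $2^{d+1}\eta\,n^{|e\setminus e'|}$.

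*Step 2: covering them.* List each dirty demand $\mu$ times. For each entry in turn, choose uniformly a full extension whose other $m$ demands are clean and unused, and mark those demands as used. A *line* is a set of $n$ demands on one edge that differ in only one coordinate. Abort if some line contains more than $\theta n$ used demands.

Before an abort, at most a fraction $m(2^d\eta+\theta)\le\frac12$ of the extensions are excluded. So a step for an $e$-demand uses a given $e'$-demand with conditional probability at most $2n^{-|e'\setminus e|}$, and only if the two agree on $e\cap e'$. Since $|e\setminus e'|=|e'\setminus e|$, these bounds sum over the whole list to at most $m2^{d+2}\eta=\theta/2$.

Each step uses at most one demand of a given line. The number used on that line is therefore dominated by a sum of independent Bernoulli variables with total mean at most $\theta n/2$. By Chernoff's bound, it exceeds $\theta n$ with probability at most $\exp(-\theta n/6)$. There are polynomially many lines, so some run does not abort. Fix one.

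*Step 3: covering the rest.* Let $\Phi$ consist of the assignments with no restriction that is used or that is $e$-heavy for some $e$. No heavy assignment lies in the intersection of two edges. Hence the members of $\Phi$ on edges are exactly the clean unused demands. These satisfy condition 2, because covering by a full assignment preserves the equality of total multiplicities.

For condition 1, extend $\psi\in\Phi$ to a new coordinate $i$. Consider an edge $e$ and a set $T\subseteq e$ containing $i$, with $T\setminus\{i\}$ in the domain of $\psi$. The restriction of $\psi$ to $T\setminus\{i\}$ is not $e$-heavy. By Markov's inequality, at most $\eta n$ values of $i$ create an $e$-heavy restriction to $T$. At most $\theta n$ values create a used $e$-demand. In all, at most $(m+1)(2^d\eta+\theta)n\le\gamma n$ values fail. Theorem 4.1 now covers the remaining demands. ∎

From now on, *thin* means $\varepsilon$-thin for this $\varepsilon$. The lemma makes tables a complete test for every fixed pattern of missing constraints.

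**Corollary 4.3.** *Fix a finite set $U$ of units, described by their coordinate values. For $n$ sufficiently large in terms of $U$, a unit $u\in U$ is entailed if and only if every table supported on $U$ vanishes at $u$.*

*Proof.* If all such tables vanish at $u$, then $u$ is entailed. Suppose that, for some side length, one does not. Padded with zeros, it is a table for every larger side length, and it is eventually thin. ∎

For circular puzzles, no restriction on $U$ is needed.

**Theorem 4.4.** *Let the puzzle be circular, let $n$ be large, and let $U$ be any set of units.*

1. *A unit $u\in U$ is entailed if and only if it lies on no cycle contained in $U$. In that case it is obtained by counting.*
2. *The set $U$ is redundant if and only if it is a forest. In that case the chute rule restores all of it.*
3. *Every maximal redundant set has $\nu(n)$ elements.*

*Proof.* If $u$ lies on no cycle in $U$, every circulation supported on $U$ vanishes at $u$. By Lemmas 3.1 and 3.2, $u$ is obtained by counting.

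Otherwise, let $f$ be the circulation with entries $\pm1$ around a cycle in $U$ through $u$. Give $f$ to one symbol, $-f$ to another, and zero to the rest. The cycle has at most two edges at each vertex, so the averages in the definition of thinness are at most $4/n$ for chutes of neighbouring families. Every $F_j\cap F_{j'}$ is contained in the label of a gap next to $j$. Hence every $(j,j')$-chute is a union of chutes of $j$ and one neighbour. The table is therefore thin, and Lemma 4.2 gives a grid that satisfies $\mathit{Missing}(U)$ and violates $u$.

A nonempty forest has a leaf, and the chute rule applies at that vertex. Finally, the size of a maximal forest is the number of edges minus the dimension of the space of circulations, which is $\nu(n)$. ∎

## 5 A Full Classification of Grid Puzzles

Coordinates $i,i'$ *overlap* if $S_i$ and $S_{i'}$ intersect and neither contains the other. The connected components of this relation are the *blocks*.

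For a set $A$ of coordinates, put $V(A)=\bigcup_{i\in A}S_i$. Call $A$ *circular* if $V(A)$ has a circular order in which $S_\rho$ is an interval for every nonempty $\rho\subseteq A$. Call $A$ *linear* if a linear order achieves this. Every set of at most two coordinates is linear.

Two families of $V(A)$ are in the same *class* of $A$ if they have the same set $F_j\cap A$. In a circular order for $A$ we may assume that each class is contiguous: keep one representative and put its whole class in its place. The order within each class is then arbitrary.

A puzzle is *tangled* if some block is not circular. It is *winding* if all blocks are circular but some nonlinear block $K$ has $V(K)\ne J$.

**Lemma 5.1.** *A puzzle that is neither tangled nor winding is circular. A winding puzzle has $k\ge3$.*

*Proof.* Fulkerson and Gross (1965) proved that a family of sets can be made into intervals of one linear order if and only if each component of its overlap relation can. This settles the case where all blocks are linear.

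Otherwise some circular, nonlinear block $K$ has $V(K)=J$. Let $i\notin K$. If $S_i$ contains $S_a$ for some $a\in K$, it also contains $S_b$ for every $b$ overlapping $a$, and so it equals $J$. If not, $S_i$ is contained in or disjoint from each such $S_a$, and so lies within one class of $K$.

Any other block with several coordinates therefore lies within one class. It is linear, since the puzzle is not winding. Take the circular order for $K$, and order each class by the Fulkerson–Gross theorem. All $S_\rho$ become intervals.

For the last claim, a nonlinear block $K$ has at least three coordinates, and $F_j$ omits all of them when $j\notin V(K)$. ∎

### 5.1 The Negative Lemmas

Call $U$ *exceptional* if it supports no nonzero table, although the balanced vectors supported on it form a one-dimensional space. Such a set is redundant, but by Lemma 3.1 counting does not restore all of it.

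**Lemma 5.2.** *A winding puzzle has an exceptional set for every $n\ge4$.*

*Proof.* Let $K$ be a nonlinear block with $V(K)\ne J$. Set all coordinates outside $K$ to 0, and form the network of the sets $F_j\cap K$ for $j\in V(K)$. No label is empty, since cutting the circle there would make $K$ linear.

Go around the circle twice. Each $S_i$ with $i\in K$ is a proper interval, so this closed tour passes through it in two separate stretches. Give $i$ the value 1 on one stretch and 2 on the other. As no label is empty, we get a cycle with two edges in each family. The constant assignment 3 gives a disjoint cycle with one edge in each family. Let $U$ be their union.

A circulation on $U$ has constant values $t$ and $t'$ on the two cycles. Families outside $V(K)$ have total zero, so the circulation is balanced exactly when $2t+t'=0$. In a table, $t'=-2t\ge-1$ forces $t\le0$ for every symbol. These values of $t$ sum to zero, so they all vanish. ∎

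For the rest of this subsection the puzzle is tangled. We show that its missing constraints can encode systems of linear equations.

List the coordinates of a noncircular block so that each after the first overlaps an earlier one. Let $A\cup\{z\}$ be the first noncircular initial segment, with $z$ last, and put $Z=S_z$. Then $A$ is circular, is connected under overlap, and has at least three classes. Also, $Z$ meets $V(A)$ but does not contain it.

Let $N$ be the network of the classes of $A$, each class having the coordinate set $F_j\cap A$ of its members. At most one gap has an empty label, since two would disconnect $A$. If there is such a gap, its single vertex is the *root*.

A class is *inside* if it is contained in $Z$, *outside* if it is disjoint from $Z$, and *split* otherwise. A function $h$ on the edges of $N$ can be read as a vector on the families of $Z$, with coordinate sets $F_j\cap A$. Each family in $Z\cap V(A)$ takes the entries of its class, and each family in $Z\setminus V(A)$ takes zero. Such a vector is *balanced on $Z$* if the balance conditions hold for all pairs in $Z$.

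A *coupler* consists of a function $h$ with entries $0,\pm1$, supported on edges that use only the values 1 and 2 and lie in classes meeting $Z$, together with a set of *kept* edges in its support. All support edges in inside classes must be kept. We require that:

- **(C1)** among the vectors on $Z$ supported within the support of $h$, those balanced on $Z$ are exactly the multiples of $h$;
- **(C2)** the restriction of $h$ to the kept edges has net inflow $0$ or $\pm1$ at every nonroot vertex, and nonzero inflow at three or more such vertices, called *terminals*.

A coupler will make a single unknown appear in three equations.

**Lemma 5.3.** *A coupler exists.*

*Proof.* A *rounding* of $Y\subseteq Z$ is a set of classes meeting $Y$ that includes all inside classes meeting $Y$. Its *border* is the set of gaps with exactly one neighbour in the rounding. Let $c$ assign 1 to all of $A$. We have three constructions.

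**(I)** Suppose that $Z\subseteq V(A)$ and some rounding of $Z$ is not an interval. Let $h=1$ on the edges of $c$ in classes meeting $Z$, and keep those in the rounding. Each family of $Z$ has one support edge, so equality of totals gives (C1). The border has at least four gaps, which gives (C2).

**(II)** Let $B\subseteq A$ and $Y=Z\cap V(B)$. Suppose that $Y\ne Z$, that $Y$ is connected under sharing a coordinate of $B$, and that some rounding of $Y$ has two border gaps whose labels meet $B$. Obtain $c'$ from $c$ by changing the values on $B$ to 2. In the classes meeting $Y$, let $h$ be $1$ on the edge of $c$ and $-1$ on that of $c'$. Keep the edges in the rounding.

On $Z$, the vector $h$ consists of the marginals of the formal difference $c-c'$, so it is balanced. In any balanced vector within its support, a family in $Z\setminus Y$ forces all totals to be zero. Each family of $Y$ thus has entries $t,-t$, and families sharing a coordinate of $B$ have the same $t$. This proves (C1). Each border gap whose label meets $B$ has two terminals, and the inflows cancel at all other gaps. This proves (C2).

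**(III)** Suppose that a split class $C$ has both neighbours meeting $Z$. Suppose also that a coordinate $a$ lies in its left label but not its right, and a coordinate $b$ lies in its right label but not its left. The interval $S_a\cap S_b$ is then $C$. Take the four edges of $C$ in which $a,b$ have values $\alpha,\beta\in\{1,2\}$ and all other values are 1. Put $h=(-1)^{\alpha+\beta}$ on them, and keep the two with $\alpha=\beta$.

The corresponding signed sum of four assignments to $A$ has zero marginal on every other class, so $h$ is balanced on $Z$. Conversely, in each family of $C\cap Z$, the two neighbours force the $2\times2$ array of entries to have zero row and column sums. The arrays agree within the class. This proves (C1). The kept edges have four distinct nonroot ends, which gives (C2).

It remains to show that one construction applies.

*Case 1: $Z\not\subseteq V(A)$.* Let $Y$ be a component of $Z\cap V(A)$ under sharing a coordinate of $A$, and let $B=A\cap\bigcup_{j\in Y}F_j$. Construction (II) applies unless every rounding of $Y$ has at most one border gap with nonempty label. Suppose this holds for every component.

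Some component has a nonempty rounding that omits a class, because $Z$ meets but does not contain $V(A)$. So the root exists. Cut the circle there to get classes $C_1,\dots,C_p$. Every rounding of a component is now an initial or final segment.

Say that $Y$ meets exactly $C_1,\dots,C_t$, the other case being symmetric. If $t<p$, only $C_t$ can be split, since omitting an earlier class would leave neither kind of segment. If $t=p$, then for the same reason only $C_1$ or $C_p$ can be split, and not both. After reordering within one class, $Y$ is therefore an initial or final segment of $V(A)$. Different components meet different classes, so we can arrange this for all components together.

Insert $Z\setminus V(A)$ at the root gap. Then $Z$ is an interval, and each $S_\rho$ with $\emptyset\ne\rho\subseteq A$ remains one. Each $Z\cap S_\rho$ lies in a single component, so it is an intersection of two intervals of a line. Thus $A\cup\{z\}$ is circular, a contradiction.

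*Case 2: $Z\subseteq V(A)$ and no class is outside.* There is a split class. If some split class $C$ has a coordinate $i$ in both labels, apply (II) with $B=\{i\}$, rounding to all classes of $S_i$ except $C$. Here $Y\ne Z$ because $S_i$ misses a class. Otherwise, if some split class has two nonempty labels, apply (III).

If neither holds, every split class is next to the root gap. Cut there, and move the families not in $Z$ to the ends of the line. Then $A\cup\{z\}$ is linear, a contradiction.

*Case 3: $Z\subseteq V(A)$ and some class is outside.* Unless (I) applies, all roundings of $Z$ are intervals. If there are inside classes, they form an interval and every split class is adjacent to it. If there are none, the split classes are pairwise adjacent, so there are at most two. Either way, reordering within classes makes $Z$ an interval.

Since $A\cup\{z\}$ is not circular, some $Z\cap S_\rho$ with $\rho\subseteq A$ is not an interval. Hence, for some $i\in\rho$, the set $S_i$ omits a family of $Z$ while containing families of $Z$ on both sides of it. Being an interval, $S_i$ contains both end families of $Z$ and all of $V(A)\setminus Z$.

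Apply (II) with $B=\{i\}$, rounding to all classes meeting $Y$. The two gaps bounding the interval of outside classes lie in the border, and both labels contain $i$. ∎

For example, the four-dimensional Latin hypercube has $F_j=\{1,2,3,4\}\setminus\{j\}$. With $A=\{1,2\}$ and $z=3$, the classes are $\{1\},\{2\},\{3,4\}$, and (III) applies to the last.

Next we connect terminals by paths that cannot interfere with one another.

**Lemma 5.4.** *Let $v\ne w$ be vertices of $N$, and let $\omega$ be a value occurring in neither. There is a path from $v$ to $w$ that uses only $\omega$ and the values in $v,w$, and in which every edge and every inner vertex contains $\omega$.*

*Proof.* For an assignment $c$ to $A$ with $c_i=\omega$, let $P(c,i)$ be the path formed by its edges in the classes of $S_i$. Its edges and inner vertices contain $\omega$.

Let $i'\in A$ overlap $i$, and obtain $c'$ from $c$ by setting coordinate $i'$ to $\omega$. Then $P(c,i)$ shares an edge with $P(c',i)$ in $S_i\setminus S_{i'}$, and $P(c',i)$ shares an edge with $P(c',i')$ in $S_i\cap S_{i'}$. Walking through all of $A$ in this way links $P(c,i)$ to $P(c^*,i^*)$, where $c^*$ is constantly $\omega$ and $i^*$ is any chosen coordinate.

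The two classes next to $v$ differ in some coordinate $i$, which is not in the label of $v$. Extend $v$ by the value $\omega$ to an assignment $c$. Then $v$ is an end of $P(c,i)$. Do the same for $w$. The two chains give a walk from $v$ to $w$ with the required properties, which we shorten to a path. ∎

We call such a path a *wire*. A *partition system* consists of unknowns $t_1,\dots,t_M$ and three partitions of them. Its equations say that the unknowns in each part sum to zero.

**Lemma 5.5.** *In a tangled puzzle, given a partition system, one can construct in polynomial time vectors $g_1,\dots,g_M$ with the following properties.*

1. *They have disjoint supports of bounded size, and use $O(M)$ coordinate values in all.*
2. *Each has entries $0,\pm1$, including a $+1$.*
3. *The balanced vectors supported on the union $U$ of their supports are exactly the vectors $\sum_\ell t_\ell g_\ell$ for solutions $t$ of the system.*

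*Proof.* We use only families in $V(A)$, and only the value 0 on coordinates outside $A\cup\{z\}$. A vector $f$ of this kind is determined by two pieces of data:

- its *projection* $\bar f$, obtained by summing over the values of $z$ in the families of $Z$;
- its *slices* $f^\zeta$ for $\zeta\ne0$, obtained by fixing $z=\zeta$ in those families.

The vector $f$ is balanced exactly when $\bar f$ is balanced and all slices are balanced on $Z$. Indeed, the conditions at $z=0$ follow by subtraction. By Lemma 3.2, $\bar f$ is balanced exactly when it agrees within each class, is a circulation on $N$, and has total zero in each class if $V(A)\ne J$.

Take a coupler $h$, and fix a gap with nonempty label. For a value $\lambda$, its *hub* is the vertex at this gap whose entries all equal $\lambda$. Choose new values $\lambda_0,\lambda_1,\lambda_2,\lambda_3$. Wire three terminals to the hubs of $\lambda_1,\lambda_2,\lambda_3$ respectively, and all other terminals to the hub of $\lambda_0$. Use a different new value $\omega$ for each wire. Let $\varphi$ equal $h$ on the kept edges, and carry unit flow along each wire in the direction that cancels the inflow at its terminal. Let $\varphi$ be zero elsewhere.

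For each unknown $t_\ell$, make copies $h_\ell,\varphi_\ell$ by renaming values as follows. Replace $1$, $2$ and the wire values by values private to $\ell$. Replace $\lambda_1,\lambda_2,\lambda_3$ by values naming the three parts that contain $t_\ell$. Keep $\lambda_0$ common to all copies. Different copies share no edges, and share no vertices except hubs and the root.

Let $g_\ell$ have projection $\varphi_\ell$, slice $h_\ell$ at $z=\ell$, and no other nonzero slice. Its entries at $z=0$ are those of $\varphi_\ell-h_\ell$. Properties 1 and 2 follow.

Suppose $t$ solves the system. Then $\sum t_\ell=0$. The flow $\sum t_\ell\varphi_\ell$ is conserved at private vertices by construction, and at the hubs of parts by the equations. Its inflow at the common hub, its inflow at the root, and its total in each class are constant multiples of $\sum t_\ell$, and so vanish. The slices are balanced by (C1). Thus $\sum t_\ell g_\ell$ is balanced.

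Conversely, let $f$ be balanced and supported on $U$. By (C1), $f^\ell=t_\ell h_\ell$ for some $t_\ell$. We show that $\bar f=t_\ell\varphi_\ell$ on copy $\ell$.

- For a kept edge, choose a family of its class in $Z$. The corresponding unit with $z=0$ is not in $U$, so $\bar f=t_\ell h_\ell$ on this edge.
- For a support edge of $h_\ell$ that is not kept, the class is split. Choose a family of it outside $Z$. The corresponding unit is not in $U$, so $\bar f=0$ on this edge.
- On the wires, conservation at the terminals and inner vertices forces $\bar f=t_\ell\varphi_\ell$.

Hence $f=\sum t_\ell g_\ell$, and conservation at the hubs of parts gives the equations. ∎

### 5.2 Applying the Negative Lemmas

The *redundancy problem* of a fixed puzzle takes $n$ in unary and a set $U$ of units, and asks whether $U$ is redundant.

**Theorem 5.6.** *A tangled puzzle has an exceptional set of bounded size for every large $n$, and its redundancy problem is coNP-complete.*

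*Proof.* Consider any homogeneous system whose equations are sums of terms $\pm y$, with repetitions allowed. We turn it into a partition system. For each occurrence $o$ of an unknown $y$, introduce unknowns $o^+$ and $o^-$.

- The first partition pairs $o^+$ with $o^-$.
- The second pairs $o^-$ with the positive copy of the next occurrence of $y$, in cyclic order.
- The third has two parts for each equation: the copies with the signs of its terms, and the copies with the opposite signs.

The solutions correspond to those of the original system, through $o^\pm=\pm y$. Take $U$ from Lemma 5.5. Each vector in a table supported on $U$ has integer coefficients $t_\ell\ge-1$. It therefore comes from a solution with all $y\in\{-1,0,1\}$.

The single equation $y'-y-y=0$ has a one-dimensional solution space, but no nonzero solution in this range. It yields an exceptional set.

A grid that satisfies $\mathit{Missing}(U)$ and violates a unit certifies nonredundancy, so the problem is in coNP. For hardness we reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978). Introduce an unknown $y_0$, and the equations
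$$y_a+y_b+y_c-y_0=0\quad\text{for each clause }\{a,b,c\},$$
$$y_a'-y_a-y_a+y_0=0\quad\text{for each variable }a.$$
Consider solutions in $\{-1,0,1\}$. If $y_0=0$, all unknowns vanish. If $y_0=1$, each $y_a$ is 0 or 1, and the clause equations describe a one-in-three assignment. The case $y_0=-1$ is symmetric. Conversely, each such assignment gives a solution with $y_0=1$. So a nonzero solution exists exactly when the formula is satisfiable.

Choose $n$ to be a sufficiently large constant times $|U|$. If the formula is unsatisfiable, $U$ supports no nonzero table and is redundant. Otherwise $U$ supports a nonzero balanced vector $f$ with entries $0,\pm1$. The table giving $f$ and $-f$ to two symbols is $(2|U|/n)$-thin. By Lemma 4.2, $U$ is not redundant. ∎

**Theorem 5.7.** *For a circular grid puzzle, the following statements hold for every large $n$. For any other grid puzzle, each of them fails for every large $n$.*

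1. *The chute rule restores every redundant set.*
2. *Every member of every redundant set is obtained by counting.*
3. *The fewest units whose constraints entail all the others number exactly $r(n)$.*

*Proof.* The circular case is Theorem 4.4. Any other puzzle has an exceptional set $U_0$, by Lemmas 5.1 and 5.2 and Theorem 5.6. So statements 1 and 2 fail.

By Lemma 3.1, the matrix of the balance conditions has rank $\nu(n)$. Its columns indexed by $U_0$ have a one-dimensional kernel. Add columns that increase the rank until it reaches $\nu(n)$. The kernel does not change, so we get an exceptional set with $\nu(n)+1$ elements. Thus $r(n)-1$ constraints suffice. ∎

**Corollary 5.8.** *For a grid puzzle with $k\le2$, the redundancy problem is solvable in polynomial time if the puzzle is circular, and is coNP-complete otherwise.*

*Proof.* In the circular case, test whether $U$ is a forest, and treat the finitely many small $n$ separately. Otherwise the puzzle is tangled by Lemma 5.1. ∎

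### 5.3 Hypercubes and Sudoku Variants

*Latin hypercubes.* Here $F_j$ omits just coordinate $j$, so every set of families is some $S_\rho$. The puzzle is circular exactly when $d\le3$. For large $n$, checking a Latin cube therefore requires exactly $3n^2-3n+1$ of its lines. For each $d\ge4$, redundancy is coNP-complete.

*The $n^2\times n^2$ board.* Symmetric Sudoku (Bailey, Cameron and Connelly 2008) adds the three remaining pairs of coordinates as families. They are called locations, broken rows and broken columns. With any one of them, the order "rows, boxes, columns, new family" is circular.

With two or three of them, some coordinate lies in three families and every coordinate lies in at least two. Those three families would have to be consecutive. The middle one could then share its other coordinate with neither neighbour. So the puzzle is not circular, and redundancy is coNP-complete.

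*Sudoku cubes.* Require every axis-parallel plane of an $n^2\times n^2\times n^2$ cube to be a Sudoku. Then $d=6$ and $k=2$. The set $F_j$ of a box family has three different intersections of size three with other families. Each would have to come from a different neighbour on the circle. Redundancy is again coNP-complete.

## 6 The Number of Redundant Constraints

Even where counting is incomplete, it gives the right order of magnitude. Put $s=\max_{j\ne j'}|F_j\cap F_{j'}|$.

**Theorem 6.1.** *For every grid puzzle, both $\nu(n)$ and the size of the largest redundant set are $\Theta(n^s)$.*

*Proof.* For a pair attaining $s$, remove one $j$-unit from each $(j,j')$-chute. The chute rule restores them, so $\nu(n)\ge n^s$.

Now let $U$ be redundant and $n$ large. Put $p=\varepsilon/8$. Call $W\subseteq U$ *sparse* if it contains at most a $2p$ fraction of the $j$-units of every $(j,j')$-chute. Choose each member of $U$ independently with probability $p$. By Chernoff's bound, the result is sparse with probability at least $\frac12$. Each outcome has probability at most $(1-p)^{|U|}$, so there are at least $\frac12e^{p|U|}$ sparse sets.

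The *profile* of $W$ lists its number of $j$-units in each $(j,j')$-chute, for all ordered pairs. It has $L\le m^2n^s$ entries, with sum at most $m|U|$. The number of profiles is thus at most
$$\binom{L+m|U|}{L}\le\bigl(e(1+m|U|/L)\bigr)^L .$$
If $|U|/L$ exceeds a suitable constant, two sparse sets have the same profile. The difference $f$ of their indicators is then nonzero and balanced, and $f,-f$ form a thin table. By Lemma 4.2, this contradicts redundancy. ∎

The leading constant, however, can differ from the one given by counting.

**Theorem 6.2.** *For Latin hypercubes of fixed dimension $d\ge4$, there is $c>0$ such that, for large $n$, some redundant set has at least $(1+c)\nu(n)$ elements.*

*Proof.* The chutes are the planes, and $s=d-2$. Take an exceptional set of bounded size, and permute the values of each coordinate independently at random. Each plane containing one of its lines becomes uniform among the $n^{d-2}$ parallel planes. We can therefore choose $\Omega(n^{d-2})$ such copies greedily, so that no plane contains lines from two of them.

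Each balance condition involves one plane. So the union supports no nonzero table, and the dimension of its space of balanced vectors is the number of copies. Adding columns as in Theorem 5.7 gives a redundant set of size $\nu(n)+\Omega(n^{d-2})$. ∎

## 7 Discussion and Conclusion

The closest earlier work treats individual puzzles. Demoen and Garcia de la Banda classified the redundant `all_different` constraints of $9\times9$ Sudoku (2012), and those of Latin squares of every order (2013). Jeřábek (2013), in a MathOverflow discussion with Huynh and others, described entailment among the rows, columns and boxes of Sudoku by linear dependence and matroids. Schweer (2022) gives an exposition of the matroid solution. We claim no novelty for these two puzzles. Theorem 5.7 identifies the property of Sudoku on which those results depend, and shows that it is necessary for large grid puzzles.

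Several ingredients come from elsewhere. The encoding by a hypergraph in Lemma 4.2 follows Keevash (2018). Li (2026) also clears overloaded partial assignments before applying that theorem, in order to complete partial Sudoku grids. The pigeonhole argument of Theorem 6.1 is of the kind used for coin weighing by Erdős and Rényi (1963). The hardness of finding a nonzero $\{-1,0,1\}$ solution to homogeneous equations goes back to van Emde Boas (1981).

Circularity is a cyclic relative of the join trees of database theory (Beeri et al. 1983). The incidence matrix of cells and units also occurs in statistics. Bernstein and Sullivant (2015) and Bernstein and O'Neill (2017) classified its unimodularity, and De Loera and Onn (2006) proved a universality theorem for three-way tables. Those results concern changes to the cells that preserve all unit sums. Redundancy depends on which changes to the unit sums are possible.

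Our results also limit what a general framework for inferring disequalities can achieve. Each `all_different` constraint is a conjunction of polynomially many disequalities. Short, efficiently checkable proofs of all entailed disequalities would therefore give short proofs of redundancy. By Theorem 5.6, this is impossible already for the submodels of symmetric Sudoku, unless NP = coNP.

Two questions remain. The first is the complexity of redundancy for winding puzzles, such as the one with $d=5$ and sets $\{1,2\},\{2,3\},\{1,3\},\{4,5\}$. The second is how large $n$ must be in Theorem 4.4.
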